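\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\aipw}{\hat\tau_{\mathrm{aipw}}}
\newcommand{\G}{\mathbb G}

\title{Influence-Based Borrowing of External Controls after Selection:\\
Limit Laws, a Phase Transition at $N=n^{5/4}$, and an Efficient Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence-based borrowing augments a randomized trial of size $n$ with the best-ranked $k$ of $N$
external controls, and chooses $k$ by minimizing an estimated mean squared error (MSE). The
bias--variance theorem of Yang, Li and Wu treats the borrowed set as given, although the set is built
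from the trial outcomes. We extend that theorem to the sets actually selected. Our expansion is
uniform in $k$, allows $N/n$ to diverge, and contains first-order selection terms that the fixed-set
result lacks. For least squares scores it yields the limit law of the final estimator. Under outcome
drift there is a phase transition at $N\asymp n^{5/4}$. Below it, the estimator and its reported
variance agree with the trial-only analysis. Above it, the estimator still agrees with the
trial-only estimator, but the reported variance is the one that would apply if the control
regression were known. At the threshold a further, generally non-Gaussian, term appears. We then
derive the efficiency bound for a comparable set, and show that its $k$ members carry at most the
information of order $k^3/N^2$ controls. A corrected estimator with a data-driven borrowed set
attains this bound and gives pointwise valid confidence intervals without exchangeability.
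\end{abstract}

\section{Introduction}

A randomized controlled trial (RCT) identifies the average treatment effect by design, but its
control arm is often small. Untreated patients from registries or earlier studies, called external
controls, can enlarge that arm. Pooling them improves precision when they are exchangeable with the
randomized controls \cite{li}, and can create bias when they are not. Selective borrowing tries to
keep only those that resemble the trial.

Yang, Li and Wu \cite{ylw} rank the external controls by their influence on the outcome model fitted
to the randomized controls. They compute a fused estimator from each top-$k$ set and keep the one
with the smallest estimated MSE. Their main theorem gives the asymptotic bias and variance of the
fused estimator when the borrowed units are a sample from a fixed population. A top-$k$ set is not
such a sample. Its members are chosen because their outcomes lie near the fitted trial regression,
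so they repeat part of the error in that regression.

\emph{Our aim is a bias--variance theory for the procedure as it is run. This requires (a) an
expansion that holds simultaneously over the data-dependent sets, (b) the limit law after $k$ is
chosen, and (c) the best precision that such sets can support.}

\emph{For goal (a)}, we observe that each top-$k$ set fills a band around the fitted regression. We
expand the estimator in the center and the width of the band, with remainders that stay small even
when the band is narrower than the error in its center. \emph{For goal (b)}, we apply the expansion
to the MSE criterion. \emph{For goal (c)}, we compute the information in a band whose center is
unknown, and reweight the borrowed residuals accordingly. Our contributions are the following.

\begin{itemize}
\item We extend the bias--variance theorem to influence-selected sets, uniformly in $k$ and with no
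upper bound on $N/n$, and obtain the correct asymptotic variance (Theorem~\ref{thm1}).
\item We show that the MSE-selected estimator is root-$n$ consistent (Lemma~\ref{lem1}), and find its
limit law and the limit of its reported variance (Theorem~\ref{thm2}).
\item We derive the efficiency bound for a comparable band (Lemma~\ref{lem2}) and attain it without
knowing which candidate bands are comparable (Theorem~\ref{thm3}).
\end{itemize}

\section{Related Work}

Efficient estimation with exchangeable external controls was developed by Li et al.\ \cite{li}.
Selection rules include bias penalization \cite{gao}, conformal $p$-values \cite{zhu} and influence
scores \cite{ylw}. The sequel \cite{ylwy} to the last paper adds outcome calibration, and studies the
estimated MSE and the validity of the selection rule. Its bias--variance theorem again concerns a
given set and has the same variance as in \cite{ylw}. Wald inference after penalized or conformal
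selection is currently justified by consistent recovery of an exchangeable set \cite{gao,tutorial}.
We make no recovery assumption in Theorems~\ref{thm1} and~\ref{thm2}. Non-normal limits after choosing
among fixed estimators are known \cite{elastic}, as are obstacles to confidence intervals that adapt
uniformly to an unknown bias \cite{czy}. Xu, Shojaie and Witten \cite{xsw} give efficiency bounds
when sources share conditional functionals. Our bound also adds conditional informations, but it
concerns a continuum of restrictions on a window that moves with the unknown regression.

Several of our tools come from robust regression. Ruppert and Carroll \cite{rc} showed that least
squares after trimming on residuals retains a first-order dependence on the preliminary fit.
Johansen and Nielsen \cite{jn} obtained expansions of this kind, uniformly in the number of retained
points, for the Forward Search. Our selection terms are a two-sample, semiparametric counterpart.
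Estimation when a density is symmetric only on a central interval goes back to Collins \cite{collins}.
Our correction is a one-step estimator with an odd score in the style of Bickel \cite{bickel}, and
our specification check uses a marked residual process as in Stute \cite{stute}. To our knowledge,
the limit law of the MSE-selected estimator and its phase transition have not been obtained before.

\section{Preliminaries}

The trial consists of $n$ independent copies of $(X,A,Y)$ with law $P$. Here $X\in\mathbb R^p$,
$A\in\{0,1\}$ and $Y=Y(A)$. The external controls are $N$ independent copies of $(X,Y)$ with law $Q$,
independent of the trial. The ratio $\rho=N/n$ is bounded away from zero and may tend to infinity.
We write $P_n$ and $Q_N$ for the empirical measures and $\|\cdot\|$ for the $L_2(P)$ norm. Integrals
such as $Pf$ and $Qf$ hold any estimated part of $f$ fixed.

Let $e(x)=P(A=1\mid x)$ and $\bar e=1-e$. Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the conditional mean
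and variance of $Y$ in arm $a$. The target is $\tau=P\{Y(1)-Y(0)\}$.

\begin{assumption}[Ignorability and Overlap]\label{a1}
In the trial, $A$ is independent of $\{Y(0),Y(1)\}$ given $X$. The functions $e$, $\bar e$,
$\sigma_0^2$ and $g=dQ_X/dP_X$ are bounded above and away from zero. The conditional fourth moments
of $Y$ are bounded, given $(X,A)$ under $P$ and given $X$ under $Q$.
\end{assumption}

Suppose that the external controls in a region $B$ of the $(x,y)$ space are borrowed. Define
\begin{gather*}
w_B=\frac1{\bar e+\rho g\,Q(B\mid x)},\qquad
m_B=w_B\{\bar e\mu_0+\rho g\,Q(Y\one_B\mid x)\},\qquad b(B)=P(\mu_0-m_B),\\
\psi_B=w_B(Y-m_B),\qquad
\phi_B=\frac{A(Y-\mu_1)}{e}+\mu_1-m_B-(1-A)\psi_B,\\
V(B)=P\{\phi_B-\tau-b(B)\}^2+\rho\,Q(\psi_B^2\one_B).
\end{gather*}
In the notation of \cite{ylw}, $w_B$ is $\pi/(1-e_{\mathcal S})$, $m_B$ is the pooled control
regression, and $b(B)$ is the bias. Two benchmark variances are
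\[
V_\infty=P(\sigma_1^2/e)+\Var_P(\mu_1-\mu_0),\qquad V_0=V_\infty+P(\sigma_0^2/\bar e).
\]
The trial-only augmented inverse probability weighting estimator $\aipw$ has asymptotic variance
$V_0$. If $\mu_0$ were known, the variance could be reduced to $V_\infty$.

\section{Motivation}

Let $\hat\mu(x)=\mu(x;\hat\theta)$ be fitted to the randomized controls under squared loss, with
Hessian proportional to $\hat H$. Up to a constant factor, the influence score of \cite{ylw} is
\begin{equation}\label{score}
\hat s(x,y)=|y-\hat\mu(x)|\,\hat\omega(x),\qquad
\hat\omega(x)=P_n\big[(1-A)\,|Y-\hat\mu(X)|\,
|\nabla_\theta\mu(X;\hat\theta)^\top\hat H^{-1}\nabla_\theta\mu(x;\hat\theta)|\big].
\end{equation}
Let $T_k$ be the $k$th smallest external score. The top-$k$ set consists of the external controls in
the band $\hat B_k=\{\hat s\le T_k\}$, and we put $\hat B_0=\emptyset$. Let $\hat w_k,\hat m_k$
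estimate $w_{\hat B_k},m_{\hat B_k}$. Let $\hat\phi_k,\hat\psi_k$ be the resulting plug-in functions,
which also use estimates $\hat e$ and $\hat\mu_1$. The fused estimator of \cite{ylw}, and $n$ times
its reported variance, are
\[
\hat\tau_k=P_n\hat\phi_k-\rho\,Q_N(\hat\psi_k\one_{\hat B_k}),\qquad
\hat V_k=P_n(\hat\phi_k-\hat\tau_k)^2+\rho\,Q_N(\hat\psi_k^2\one_{\hat B_k}).
\]
In particular $\hat\tau_0=\aipw$. The final estimator is $\hat\tau_{\hat K}$, where $\hat K$ is any
minimizer of
\[
M_k=n(\hat\tau_k-\aipw)^2+\hat V_k,\qquad 1\le k\le N.
\]

For a fixed region $B$, Theorem~1 of \cite{ylw} says that the fused estimator is asymptotically
normal with bias $b(B)$ and variance $V(B)/n$. Two issues remain.

\begin{itemize}
\item \emph{The region is estimated.} One can center at $b(\hat B_k)$, but this quantity is random.
It fluctuates at order $n^{-1/2}$ and is correlated with the rest of the estimator. So $V(B)/n$ is
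not the variance of $\hat\tau_k$.
\item \emph{The index is estimated.} A limit for one $k$ does not describe the minimizer among $N$
candidates. Moreover, borrowing units that imitate the trial fit lowers $\hat V_k$ while keeping
$\hat\tau_k$ close to $\aipw$. The criterion $M_k$ rewards this.
\end{itemize}

\section{Bias--Variance Analysis of the Selected Sets}

We allow any score $|y-\hat\mu(x)|\hat\omega(x)$ computed from the trial. The fitted model may be
nonparametric or misspecified.

\begin{assumption}[Score and External Density]\label{a2}
There are bounded non-random functions $\mu^*$ and $\omega$, with $\inf\omega>0$, such that
$\Delta=\hat\mu-\mu^*$ and $\Lambda=\log(\hat\omega/\omega)$ satisfy
$\varepsilon_n:=\|\Delta\|_\infty+\|\Lambda\|_\infty=\op(n^{-1/4})$.
Under $Q$, the residual $r=Y-\mu^*(X)$ has a conditional density $f(r\mid x)$. This density and its
first two $r$-derivatives are bounded, and $\inf_x\inf_{|r|\le L}f(r\mid x)>0$ for every $L$.
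\end{assumption}

By the \emph{least squares case} we mean that $X$ is bounded and contains an intercept,
$H=P(\bar eXX^\top)$ is nonsingular, and \eqref{score} is computed from the least squares fit
$\hat\mu(x)=x^\top\hat\theta$. Then $\varepsilon_n=\Op(n^{-1/2})$.

\begin{assumption}[Nuisance Estimation]\label{a3}
With probability tending to one, $1/\hat e$, $\hat\mu_1$ and all $\hat m_k$ and $(1+k/n)\hat w_k$ lie
in a fixed, uniformly bounded class with finite uniform entropy integral. Uniformly in
$0\le k\le N$, the errors
\[
\|e/\hat e-1\|,\quad\|\hat\mu_1-\mu_1\|,\quad
\|\hat w_k/w_{\hat B_k}-1\|,\quad\|\hat m_k-m_{\hat B_k}\|
\]
are $\op(1)$. The product of the first two, and that of the last two, are $\op(n^{-1/2})$.
\end{assumption}

These are product rates as in \cite{ylw}, required for all $k$, together with a standard complexity
bound. They hold, for example, for cell frequencies and cell means when $X$ takes finitely many
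values. Appendix~\ref{verify} verifies this and the other sufficient conditions quoted below.

\begin{lemma}\label{lem1}
Under Assumptions~\ref{a1}--\ref{a3}, uniformly in $0\le k\le N$,
\begin{equation}\label{master}
\hat\tau_k-\tau-b(\hat B_k)=(P_n-P)\hat\phi_k-\rho(Q_N-Q)(\hat\psi_k\one_{\hat B_k})+\op(n^{-1/2}).
\end{equation}
The right side is $\Op(n^{-1/2})$ and $\hat V_k=V(\hat B_k)+\op(1)$, both uniformly. Moreover,
$\hat\tau_{\hat K}-\tau=\Op(n^{-1/2})$.
\end{lemma}

Lemma~\ref{lem1} is the fixed-set expansion made uniform, with a random bias. We next linearize that
bias. Let $B[u]=\{|r|\omega\le t[u]\}$ be the population band of $Q$-mass $u$. Put $B_k=B[k/N]$ and
$t_k=t[k/N]$, so that $B_k$ has half-width $h_k=t_k/\omega$. Write $w_k,m_k,b_k,\psi_k,\phi_k$ for the
quantities attached to $B_k$. For a constant $\kappa_k$, let
\begin{gather*}
\psi_k^\circ=\psi_k-\kappa_k,\qquad
p_k^\pm(x)=\psi_k^\circ\big(x,\mu^*(x)\pm h_k(x)\big)\,f\big(\pm h_k(x)\mid x\big),\\
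\Gamma_k=\rho g\,(p_k^+-p_k^-),\qquad \Omega_k=\rho g\,h_k\,(p_k^++p_k^-).
\end{gather*}
We fix $\kappa_k$ by requiring $P\Omega_k=0$. It is then the average of $\psi_k$ over the boundary of
the band.

\begin{theorem}[Bias--Variance Analysis after Selection]\label{thm1}
Let Assumptions~\ref{a1}--\ref{a3} hold, and fix $\bar u<1$.

\textup{(a)} The functions $\Gamma_k,\Omega_k$ are uniformly bounded and, uniformly in
$1\le k\le\bar uN$,
\begin{equation}\label{main}
\hat\tau_k-\tau-b_k=(P_n-P)\phi_k-\rho(Q_N-Q)(\psi_k^\circ\one_{\hat B_k})
-P(\Gamma_k\Delta)+P(\Omega_k\Lambda)+\op(n^{-1/2}).
\end{equation}

\textup{(b)} Suppose that $\Delta(x)=P_n\iota_\Delta(x,\cdot)$ and
$\Lambda(x)=P_n\iota_\Lambda(x,\cdot)$, up to errors that are $\op(n^{-1/2})$ in $L_1(P_X)$. Suppose
that these influence functions have mean zero and fourth moments bounded in $x$. Put
\[
\chi_k=\int\{\Omega_k(x)\iota_\Lambda(x,\cdot)-\Gamma_k(x)\iota_\Delta(x,\cdot)\}\,dP_X(x),\qquad
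\Sigma_k=\Var_P(\phi_k+\chi_k)+\rho\Var_Q(\psi_k^\circ\one_{B_k}).
\]
Then $\sqrt n(\hat\tau_k-\tau-b_k)\xrightarrow{d}\mathcal N(0,\Sigma)$ along every sequence
$1\le k\le\bar uN$ for which $\Sigma_k\to\Sigma$.
\end{theorem}

The terms involving $\Gamma_k$, $\Omega_k$ and $\kappa_k$ account for the estimated center, shape and
threshold of the band. Deleting them gives the fixed-set expansion. In the least squares case, the
condition in (b) holds if $P(r=0,A=0)=0$ and $X^\top H^{-1}X'\ne0$ almost surely for an independent
copy $X'$. No condition on $\Lambda$ is needed when $\Omega_k=0$.

The correction is present even with no bias at all. If $\mu^*=\mu_0$ and $f$ is symmetric, then
$b_k=\kappa_k=\Omega_k=0$, but
\[
\Gamma_k=2\rho g\,w_kh_kf(h_k\mid x)>0 .
\]
Thus errors in the ranking model enter $\hat\tau_k$ at first order, although the estimator is doubly
robust for each fixed set.

\section{Choosing the Borrowed Set}

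Section~\ref{s61} determines what the MSE rule does. Section~\ref{s62} keeps the same ranking and
replaces the weights and the choice of $k$.

\subsection{Limit Law of the MSE-Selected Estimator}\label{s61}

In this subsection we take the least squares case, with $\mu_0$ linear and $e$ constant. We consider
two kinds of external population.
\begin{itemize}
\item[(D)] \emph{Drift}: for some $c>0$, $|b_k|\ge c\,\dfrac{k}{n+k}\Big(\dfrac kN\Big)^2$ for all
$n$ and $1\le k\le N$.
\item[(S)] \emph{Symmetry}: $f(r\mid x)=f(-r\mid x)$ for all $r$ and $x$.
\end{itemize}
Condition (D) says that the biases do not cancel. It holds if $f(r\mid x)\ge f(-r\mid x)$ for all
$r>0$ and $x$, and $f'(0\mid X)>0$ with positive probability. It also holds with both inequalities
reversed. Gaussian errors with a nonzero shift of one sign are an example. Condition (S) includes
exchangeable controls with symmetric errors.

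Put $d_0=Q\{f(0\mid X)/\omega\}$ and $\nu=gf(0\mid x)/(d_0\omega)$. For $z\ge0$, which represents
$k/n$, define
\[
\bar w_z=\frac1{\bar e+z\nu},\qquad v(z)=V_\infty+P(\bar e\sigma_0^2\bar w_z^2),\qquad
\beta(z)=-\frac{z^3}{12d_0^3}\,Q\Big\{\frac{\bar w_zf'(0\mid X)}{\omega^3}\Big\}.
\]
The function $v$ decreases strictly from $V_0$ to $V_\infty$. Let $\Pi$ be the $L_2(P)$ projection
onto linear functions of $X$. Let $(G,W)$ be the joint Gaussian limit of $\sqrt n(\aipw-\tau)$ and
\[
W_n(z)=-\sqrt n\,P_n\{(1-A)\,r\,(\bar w_z-\Pi\bar w_z)\}.
\]

\begin{theorem}[Phase Transition]\label{thm2}
Let Assumptions~\ref{a1}--\ref{a3} hold in the setting above.

\textup{(a)} If \textup{(D)} holds and $N/n^{5/4}\to0$, then, in probability,
\[
\hat K/n\to0,\qquad\sqrt n(\hat\tau_{\hat K}-\aipw)\to0,\qquad\hat V_{\hat K}\to V_0 .
\]

\textup{(b)} Suppose that \textup{(D)} holds and $n^{5/2}/N^2\to\gamma\in(0,\infty)$. Put
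$D=\gamma\beta+W$. Then $(\hat K/n,\sqrt n(\hat\tau_{\hat K}-\tau),\hat V_{\hat K})$ is tight, and
every subsequential limit has the form
\[
\big(\hat z,\;G+D(\hat z),\;v(\hat z)\big),\qquad
\hat z\in\arg\min_{z\ge0}\{D(z)^2+v(z)\}.
\]
Almost surely $\hat z>0$ and $D(\hat z)\ne0$. For Lebesgue-almost every $\gamma$ the minimizer is
almost surely unique, so the whole sequence converges. If in addition $\sigma_0$ is constant, then
$D(\hat z)$ is independent of $G$, and $G+D(\hat z)$ has second moment larger than $V_0$.

\textup{(c)} Suppose that $N/n^{5/4}\to\infty$, and that \textup{(D)} holds or $\mu_1-\mu_0$ is
constant. Alternatively, suppose that $N/n\to\infty$ and \textup{(S)} holds. Then, in probability,
\[
\sqrt n(\hat\tau_{\hat K}-\aipw)\to0,\qquad\hat V_{\hat K}\to V_\infty .
\]

\textup{(d)} Suppose that \textup{(S)} holds, $N/n\to\rho_0\in(0,\infty)$, and the search is
restricted to $k\le\bar uN$ with $\bar u<1$. Then $u\mapsto\sqrt n(\hat\tau_{\lfloor uN\rfloor}-\tau)$
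converges weakly to a continuous centered Gaussian process $Z$ on $[0,\bar u]$, whose covariance is
determined by \eqref{main}. With $V(B[u])$ evaluated at $\rho_0$,
\[
\sqrt n(\hat\tau_{\hat K}-\tau)\xrightarrow{d}Z(\hat u),\qquad
\hat u\in\arg\min_{0\le u\le\bar u}\big[\{Z(u)-Z(0)\}^2+V(B[u])\big].
\]
Almost surely, all minimizers give the same value of $Z(\hat u)$.
\end{theorem}

The exponent $5/4$ has a simple source. A band with $k\asymp n$ members has width of order $n/N$.
Its bias is of order $(n/N)^2$, which equals the noise level $n^{-1/2}$ when $N\asymp n^{5/4}$.

In regimes (a) and (c), the MSE rule gives no first-order gain. In regime (c), the nominal $95\%$
Wald interval has limiting coverage
\begin{equation}\label{cover}
2\Phi\big(1.96\sqrt{V_\infty/V_0}\big)-1<0.95 .
\end{equation}
When the treatment has no effect and $N/n^{5/4}\to\infty$, this holds for \emph{every} external law
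allowed by the assumptions.

\subsection{Efficient Borrowing from a Comparable Band}\label{s62}

We return to general scores, and assume that $\mu^*=\mu_0$ and $N/n\to\rho_0\in(0,\infty]$. For
$0<u<1$ let $h[u]=t[u]/\omega$. Call $B[u]$ \emph{comparable} if $f(r\mid x)=f(-r\mid x)$ for
$|r|\le h[u](x)$ and almost all $x$. Equivalently, the external controls in each $B[u']$, $u'\le u$,
have conditional mean $\mu_0$. This is the mean form of the exchangeability condition of \cite{ylw},
imposed on the nested sets. It allows any asymmetry outside the band. Define
\[
J_u(x)=\int_{|r|\le h[u](x)}\frac{f'(r\mid x)^2}{f(r\mid x)}\,dr,\qquad
I_u=\frac{\bar e}{\sigma_0^2}+\rho_0\,gJ_u,\qquad V^*_u=V_\infty+P(1/I_u).
\]

\begin{lemma}[Efficiency Bound]\label{lem2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with $B[u]$ comparable and $\rho_0<\infty$. Consider the
model whose only restriction is that the external conditional density of $Y-\mu_0(X)$ be symmetric on
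$|r|\le h[u](x)$, with this half-width held fixed. The semiparametric efficiency bound for $\tau$, on
the scale $\sqrt n$, is $V_u^*$. Moreover, for each $\bar u<1$ there is a constant $C$ such that
$J_u\le Cu^3$ for all comparable $u\le\bar u$.
\end{lemma}

So the $k=uN$ members of the band contribute information $NJ_u\le Ck^3/N^2$. The fixed-set analysis
counts them as $k$ independent controls. To attain the bound, define
\[
\alpha_u=\frac1{\sigma_0^2I_u},\qquad
\xi_u(x,r)=-\frac{\rho_0}{I_u(x)}\,\frac{f'(r\mid x)}{f(r\mid x)}\,\one\{|r|\le h[u](x)\}.
\]
If $\rho_0=\infty$, we assume $\inf_xJ_u(x)>0$ for the comparable bands considered and read these
formulas as limits. Then $\alpha_u=0$ and $V_u^*=V_\infty$. Given estimates $\hat\alpha_u$ and
$\hat\xi_u$, set
\[
\tilde\tau_u=P_n\Big\{\frac{A(Y-\hat\mu_1)}{\hat e}+\hat\mu_1-\hat\mu
-(1-A)\hat\alpha_u(Y-\hat\mu)\Big\}
-Q_N\big\{\hat\xi_u(X,Y-\hat\mu)\one_{\hat B_{\lfloor uN\rfloor}}\big\}.
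\]
Let $\tilde V_u$ be the $P_n$-variance of the first integrand plus $n/N$ times the $Q_N$-variance of
the second. Put $\tilde\tau_0=\aipw$, $\tilde V_0=\hat V_0$ and $V_0^*=V_0$.

Fix a finite grid $\mathcal U\subset(0,1)$. With $X\le x$ read coordinatewise, let
\[
R_u=\max_{k\le uN}\ \sup_x\big|Q_N\{(Y-\hat\mu)\one_{\hat B_k}\one(X\le x)\}\big| .
\]
Let $\tilde u$ be the largest $u\in\mathcal U$ with $R_u\le n^{-1/4}$. Let $u^\circ$ be the largest
$u\in\mathcal U$ for which $B[u]$ is comparable. Each is zero if no such $u$ exists.

\begin{assumption}[Efficient Weights]\label{a4}
For each comparable $u\in\mathcal U$, the estimate $\hat\xi_u$ is odd in its second argument. With
probability tending to one, $\hat\mu$, $\hat\alpha_u$ and $\hat\xi_u$ lie in fixed, uniformly bounded
classes with finite uniform entropy integrals. The error
\[
\varepsilon_n'=\|\hat\alpha_u-\alpha_u\|+
\Big\{P\int_{|r|\le h[u]}(\hat\xi_u-\xi_u)^2\,dr\Big\}^{1/2}
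\]
satisfies $\varepsilon_n'=\op(1)$ and $\varepsilon_n\varepsilon_n'=\op(n^{-1/2})$.
\end{assumption}

In the least squares case, the product condition follows from consistency alone.

\begin{theorem}[Adaptive Efficiency]\label{thm3}
In the setting of this subsection, under Assumptions~\ref{a1}--\ref{a4}, we have
$\tilde u=u^\circ$ with probability tending to one, and
\[
\sqrt n(\tilde\tau_{\tilde u}-\tau)\xrightarrow{d}\mathcal N(0,V^*_{u^\circ}),\qquad
\tilde V_{\tilde u}=V^*_{u^\circ}+\op(1).
\]
Always $V^*_{u^\circ}\le V_0$. The inequality is strict if $u^\circ>0$ and $PJ_{u^\circ}>0$.
\end{theorem}

Wald intervals based on $\tilde V_{\tilde u}$ are therefore asymptotically valid whether or not any
band is comparable. If $N/n\to\infty$ and $u^\circ>0$, the corrected estimator has variance
$V_\infty$. This is the variance that the MSE rule reports, but does not achieve, in
Theorem~\ref{thm2}(c).

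\section{A Synthetic Example}

Let $X=1$. Let all control outcomes in both samples be $\mathcal N(\mu_0,1)$, and let $\sigma_1=1$.
Put $h=\Phi^{-1}\{(1+u)/2\}$, so that $J_u=u-2h\Phi'(h)\sim\pi u^3/6$ as $u\to0$. After subtracting
the common term $V_\infty=1/e$, the reported, actual and efficient variances at $k=uN$ are
\[
\frac{\bar e+\rho J_u}{(\bar e+\rho u)^2},\qquad
\frac{\{\bar e+\rho(u-J_u)\}^2/\bar e+\rho J_u}{(\bar e+\rho u)^2},\qquad
\frac1{\bar e+\rho J_u}.
\]
Table~\ref{tab} evaluates these limits at the sample sizes of the simulation study in \cite{ylw}.

\begin{table}[h]
\centering
\caption{Control contribution to the asymptotic variance for $n=400$, $\bar e=1/4$, $N=800$.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
Number borrowed, $k$ & 0 & 200 & 400 & 600 & 720\\
\midrule
Effective number, $NJ_u$ & 0 & 6.7 & 57 & 221 & 449\\
Reported by the fixed-set formula & 4.00 & 0.47 & 0.25 & 0.26 & 0.33\\
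Actual (Theorem~\ref{thm1}) & 4.00 & 3.85 & 3.23 & 2.05 & 1.09\\
Efficient (Lemma~\ref{lem2}) & 4.00 & 3.75 & 2.55 & 1.25 & 0.73\\
\bottomrule
\end{tabular}
\end{table}

The last three reported values are below $1/(\bar e+\rho)=0.44$, the Cram\'er--Rao bound for all
$900$ controls. If instead $N/n\to\infty$, then $V_\infty/V_0=\bar e$ in \eqref{cover}. The coverage
after MSE selection tends to $83\%$ under $1{:}1$ allocation and to $67\%$ under $3{:}1$ allocation.

\section{Conclusion}

We have extended the bias--variance theorem for influence-based borrowing from a given set to the
selected sets and the final estimator. Selection contributes at first order, and the MSE rule can
report a gain that it does not deliver. The same ranking supports a real gain once the borrowed
residuals are weighted by their information.

The analysis has limits. It uses overlap, density and entropy conditions that \cite{ylw} does not
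state, and so excludes discrete outcomes. Theorem~\ref{thm1} keeps $k/N$ away from one, although
Lemma~\ref{lem1} and Theorem~\ref{thm2}(a)--(c) allow all $k$. Theorem~\ref{thm3} holds for each fixed
pair $(P,Q)$ and is not uniform over nearly comparable bands; see \cite{czy} for the obstacle to such
uniformity. We have not studied finite-sample performance.

\appendix
\section{Technical Proofs}

Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $k$ or $x$. We work on the event, of
probability tending to one, on which $\varepsilon_n\le1$ and the stated class memberships hold. All
function classes are assumed suitably measurable. Write $\G=N(Q_N-Q)$, so that $\rho(Q_N-Q)=\G/n$.

\subsection{Auxiliary Results}

For a class $\mathcal G$ with envelope $E$ and covering numbers $\mathsf N$, the uniform entropy
integral is
\[
\mathcal J(\delta)=\int_0^\delta\sup_{L}
\sqrt{1+\log\mathsf N\big(\epsilon\|E\|_{L,2},\mathcal G,L_2(L)\big)}\,d\epsilon ,
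\]
where $L$ runs over finitely supported laws. Finiteness is preserved by sums and products of classes.
It holds for indicators of nested sets and of orthants. With a square-integrable envelope, it implies
the Donsker property and asymptotic equicontinuity \cite[Sections 2.5, 2.6 and 2.10]{vw}. We use
\begin{align}
\mathbb E\sup_{\mathcal G}|\G\varphi|&\lesssim\mathcal J(1)(NQE^2)^{1/2},\label{max1}\\
\mathbb E\sup_{\mathcal G}|\G\varphi|&\lesssim\mathcal J(\delta)(NQE^2)^{1/2}
+\delta^{-2}\mathcal J(\delta)^2(NQE^4)^{1/4}.\label{max2}
\end{align}
The first is \cite[Theorem 2.14.1]{vw}. The second holds when
$\sup_{\mathcal G}Q\varphi^2\le\delta^2QE^2$ and $0<\delta\le1$. It is \cite[Theorem 5.2]{cck}, with
the $L_2$ norm of the sample maximum of $E$ bounded by $(NQE^4)^{1/4}$.

Let $\hat B(t)=\{\hat s\le t\}$ and $B(t)=\{|r|\omega\le t\}$, with $Q$-masses $\hat F(t)$ and $F(t)$.
For either kind of band $B$,
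\begin{equation}\label{overlap}
Q(B)\lesssim Q(B\mid x)\le Q\{(1+Y^4)\one_B\mid x\}\lesssim Q(B).
\end{equation}
Indeed, for $t\le1$ the band lies in a bounded range of $r$, and all terms are of order $t$. For
$t>1$ all terms are of order one. Hence $m_B$ is bounded and $w_B\asymp n/\{n+NQ(B)\}$.

Given the trial, the numbers $U_k=Q(\hat B_k)=\hat F(T_k)$ are uniform order statistics. They are
jointly distributed as $S_k/S_{N+1}$, where $S_k$ is a sum of $k$ standard exponentials. The law of
the iterated logarithm gives $\sup_kk^{1/3}|\log(S_k/k)|<\infty$ almost surely. Therefore
\begin{equation}\label{order}
\max_{1\le k\le N}k^{1/3}|\log(NU_k/k)|=\Op(1),\qquad
\max_{1\le k\le N}\frac{|NU_k-k|}{n+k}=\Op(n^{-1/3}).
\end{equation}
In particular $n+NU_k\asymp n+k$ for all $k$, with probability tending to one.

\begin{lem}\label{A1}
Let $\tilde B[u]$ be the band $\hat B(t)$ of $Q$-mass $u$. Let $\mathcal G$ have a finite uniform
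entropy integral. It may depend on $n$ and on the trial if the bound on $\mathcal J$ does not. Put
$L(\varphi,u)=\sqrt n\,|\G(\varphi\one_{\tilde B[u]})|/(n+Nu)$.

\textup{(i)} If $\mathcal G$ has envelope $C(1+y^2)$, then $\sup_{\varphi,u}L(\varphi,u)=\Op(1)$.

\textup{(ii)} Let $\mathcal G$ have envelope $C(1+|y|)$. If random pairs $(\varphi_k,u_k)$ satisfy
$\max_kNQ(\varphi_k^2\one_{\tilde B[u_k]})/(n+Nu_k)=\op(1)$, then $\max_kL(\varphi_k,u_k)=\op(1)$.
\end{lem}

\noindent\textbf{Proof.}
Condition on the trial, and put $a_j=\min(1,2^jn/N)$ for $j\ge0$. The class
$\{\varphi\one_{\tilde B[u]}:u\le a_j\}$ has an envelope $E_j$ supported on $\tilde B[a_j]$. By
\eqref{overlap}, $n\lesssim NQE_j^2\lesssim2^jn$. On the block $a_{j-1}<u\le a_j$, with $a_{-1}=0$, we
have $n+Nu\ge2^{j-1}n$. So \eqref{max1} bounds the expected supremum of $L$ on this block by
$C2^{-j/2}$. Summing proves (i).

For (ii), the blocks with $j>l$ contribute at most $C2^{-l/2}$ in expectation. Fix $l$ and $\delta$.
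With probability tending to one, all pairs with $u_k\le a_l$ satisfy
$Q(\varphi_k^2\one_{\tilde B[u_k]})\le\delta^2QE_l^2$. Also $NQE_l^4\lesssim2^ln$. By \eqref{max2}, the
expected supremum of $L$ over that subclass is at most $C2^{l/2}\mathcal J(\delta)+o(1)$. Let
$n\to\infty$, then $\delta\to0$, then $l\to\infty$. \hfill$\Box$

\begin{lem}\label{A2}
Put $\delta_n=n^{-1/3}+\varepsilon_n$, $\hat h_k=T_k/\hat\omega$ and $\eta_k=\log(\hat h_k/h_k)$.
Parts \textup{(i)} and \textup{(ii)} hold uniformly in $x$ and $1\le k\le\bar uN$.

\textup{(i)} We have $\eta_k=\Op(k^{-1/3}+\varepsilon_n)$. Let $p=p_k(r\mid x)$ and its first two
$r$-derivatives be $O\{n/(n+k)\}$ on compact sets. Then
\begin{equation}\label{taylor}
\rho\int_{\Delta-\hat h_k}^{\Delta+\hat h_k}p-\rho\int_{-h_k}^{h_k}p
=\rho\{p(h_k)-p(-h_k)\}\Delta+\rho h_k\{p(h_k)+p(-h_k)\}\eta_k+\Op(\delta_n^2),
\end{equation}
and both sides are $\Op(\delta_n)$. The same holds with $\tilde B[k/N]$ in place of $\hat B_k$.

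\textup{(ii)} Both $w_{\hat B_k}/w_k-1$ and $m_{\hat B_k}-m_k$ are $\Op(\delta_n)$.

\textup{(iii)} Uniformly in all $1\le k\le N$, $Q(\hat B_k\triangle B_k)$ and $\|m_{\hat B_k}-m_k\|$
are $\op(1)$.
\end{lem}

\noindent\textbf{Proof.}
Consider the function
\[
(\Delta,\eta)\mapsto\int_{\Delta-he^\eta}^{\Delta+he^\eta}p
=he^\eta\int_{-1}^1p(\Delta+ahe^\eta)\,da,
\]
where $e^\eta$ denotes the exponential. Suppose that $|\Delta|$ and $he^\eta$ stay bounded, and that
$p,p',p''$ are bounded by $M$ on the relevant range. Then all partial derivatives of order at most two
are $O(Mhe^\eta)$. The Taylor remainders at the origin, of orders $j=1,2$, are therefore
\begin{equation}\label{rem}
O\big\{Mhe^{|\eta|}(|\Delta|+|\eta|)^j\big\}.
\end{equation}
The factor $h$ is present even when $h$ is much smaller than $|\Delta|$.

Choose $\bar t$ with $F(\bar t)>\bar u$. On $(0,\bar t]$ we have $F'(t)\asymp1$, so $F(t)\asymp t$ and
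$d\log F/d\log t\asymp1$. Applying \eqref{rem} with $p=f$ and $\eta=-\Lambda$ gives
$|\hat F(t)/F(t)-1|\lesssim\varepsilon_n$ on this interval. With probability tending to one,
$T_k\le\bar t$ for all $k\le\bar uN$. Since $\hat F(T_k)=U_k$ and $F(t_k)=k/N$,
\[
|\log(T_k/t_k)|\lesssim|\log(NU_k/k)|+\varepsilon_n .
\]
Now \eqref{order} bounds $\eta_k=\log(T_k/t_k)-\Lambda$ as claimed. Next, $h_k\asymp k/N$, so
$\rho Mh_k\lesssim k/(n+k)$. For $j=1,2$,
\[
\frac k{n+k}(k^{-1/3}+\varepsilon_n)^j\lesssim\delta_n^j .
\]
Together with \eqref{rem}, this proves (i). For $\tilde B[k/N]$, replace $U_k$ by $k/N$.

The definitions of $w_B$ and $m_B$ give the exact identities
\begin{equation}\label{ident}
\frac{w_k}{w_{\hat B_k}}-1=\rho g\,w_kQ(\one_{\hat B_k}-\one_{B_k}\mid x),\qquad
m_{\hat B_k}-m_k=\frac{w_{\hat B_k}}{w_k}\,\rho g\,
Q\{\psi_k(\one_{\hat B_k}-\one_{B_k})\mid x\}.
\end{equation}
Part (ii) follows from (i) with $p=w_kf$ and $p=\psi_kf$.

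For (iii), $Q\{\hat B(t)\triangle B(t)\}\lesssim\varepsilon_n$ on each bounded interval $t\le t'$. For
$t>t'$ it is at most $2-F(t')-\hat F(t')$. So its supremum over $t$ is $\op(1)$. The quantity
$Q(\hat B_k\triangle B_k)$ is at most twice this supremum plus $|U_k-k/N|$. For $k\le N/2$, the claim
about $m_{\hat B_k}$ follows from (ii). For $k>N/2$, $\rho w_{\hat B_k}$ is bounded, so \eqref{ident}
and the Cauchy--Schwarz inequality give
$P|m_{\hat B_k}-m_k|\lesssim Q(\hat B_k\triangle B_k)^{1/2}$. Both functions are bounded, so they are
also close in $L_2$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem1}}

For any region $B$ and functions $\hat w,\hat m$ of $x$,
\[
P\{(1-A)\hat w(Y-\hat m)\}+\rho Q\{\hat w(Y-\hat m)\one_B\}=P\{(\hat w/w_B)(m_B-\hat m)\}.
\]
Taking $B=\hat B_k$ shows that $P\hat\phi_k-\rho Q(\hat\psi_k\one_{\hat B_k})-\tau-b(\hat B_k)$ equals
\[
P\{(\hat\mu_1-\mu_1)(1-e/\hat e)\}+P\{(\hat m_k-m_{\hat B_k})(\hat w_k/w_{\hat B_k}-1)\}.
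\]
This is $\op(n^{-1/2})$ by Assumption~\ref{a3}, which proves \eqref{master}. The $\hat\phi_k$ lie in a
fixed Donsker class. The external term equals $\G\{(1+k/n)\hat\psi_k\one_{\hat B_k}\}/(n+k)$, to which
Lemma~\ref{A1}(i) applies. So both terms are uniformly $\Op(n^{-1/2})$.

In $\hat V_k$, we may replace $P_n$ by $P$ by the uniform law of large numbers. We may replace $Q_N$
by $Q$ by Lemma~\ref{A1}(i), applied to $\{(1+k/n)\hat\psi_k\}^2$. By \eqref{overlap} and
Assumption~\ref{a3}, both $\|\hat\phi_k-\phi_{\hat B_k}\|^2$ and
$\rho Q\{(\hat\psi_k-\psi_{\hat B_k})^2\one_{\hat B_k}\}$ are uniformly $\op(1)$. Hence
$\hat V_k=V(\hat B_k)+\op(1)$.

Finally, $b(B)=-\rho Q\{w_B(Y-\mu_0)\one_B\}$, so $|b(\hat B_1)|\lesssim\rho U_1=\Op(1/n)$. Therefore
$n(\hat\tau_{\hat K}-\aipw)^2\le M_1=\Op(1)$. Also $\aipw-\tau=\Op(n^{-1/2})$, by the case $k=0$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm1}}

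\emph{First, we replace the estimated nuisance functions.} Put $\lambda=k/(n+k)$. Then
\begin{gather*}
(1+k/n)w_k=\Big\{(1-\lambda)\bar e+\lambda g\frac{Q(B_k\mid x)}{Q(B_k)}\Big\}^{-1},\\
m_k=(1+k/n)w_k\Big\{(1-\lambda)\bar e\mu_0+\lambda g\frac{Q(Y\one_{B_k}\mid x)}{Q(B_k)}\Big\}.
\end{gather*}
For $l=0,1$,
\[
t^{-1}Q(Y^l\one_{B(t)}\mid x)=\omega^{-1}\int_{-1}^1(\mu^*+at/\omega)^lf(at/\omega\mid x)\,da .
\]
So both functions are Lipschitz in $(\lambda,t_k)\in[0,1]\times(0,\bar t]$, uniformly in $x$. They
therefore lie in a fixed class with finite uniform entropy integral.

By Assumption~\ref{a3} and Lemma~\ref{A2}(ii), $\|\hat\phi_k-\phi_k\|=\op(1)$ uniformly.
Equicontinuity lets us replace $\hat\phi_k$ by $\phi_k$ in \eqref{master}. For
$\varphi_k=(1+k/n)(\hat\psi_k-\psi_k)$, inequality \eqref{overlap} gives
$Q(\varphi_k^2\one_{\hat B_k})=U_k\,\op(1)$ uniformly. Lemma~\ref{A1}(ii) then lets us replace
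$\hat\psi_k$ by $\psi_k$.

\emph{Second, we expand the bias.} Since $\kappa_k$ is a boundary average of $\psi_k$, we have
$|\kappa_k|\lesssim n/(n+k)$. Thus $p=\psi_k^\circ f$ satisfies the condition of Lemma~\ref{A2}(i),
and $|\Gamma_k|+|\Omega_k|\lesssim k/(n+k)$. By \eqref{ident} and Lemma~\ref{A2},
\begin{align*}
b(\hat B_k)-b_k
&=-\rho Q\{\psi_k(\one_{\hat B_k}-\one_{B_k})\}+\Op(\delta_n^2)\\
&=-P(\Gamma_k\Delta)-P(\Omega_k\eta_k)-\rho\kappa_k(U_k-k/N)+\Op(\delta_n^2).
\end{align*}
Here $\delta_n^2=\op(n^{-1/2})$. Since $\eta_k=\log(T_k/t_k)-\Lambda$ and $P\Omega_k=0$, we have
$-P(\Omega_k\eta_k)=P(\Omega_k\Lambda)$. Since $Q_N(\hat B_k)=k/N$, we have
$U_k-k/N=-(Q_N-Q)\one_{\hat B_k}$. Substitution in \eqref{master} proves (a).

\emph{Third, we prove normality.} Let $\tilde B_k=\tilde B[k/N]$, which depends only on the trial. The
function $\varphi_k=(1+k/n)\psi_k^\circ(\one_{\hat B_k}-\one_{\tilde B_k})$ is bounded. By
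\eqref{order}, $NQ\varphi_k^2\lesssim|NU_k-k|=\op(n+k)$. Lemma~\ref{A1}(ii), with
$u_k=\max(U_k,k/N)$, lets us replace $\hat B_k$ by $\tilde B_k$ in \eqref{main}. Hence
\[
\sqrt n(\hat\tau_k-\tau-b_k)=\sqrt n(P_n-P)(\phi_k+\chi_k)
-n^{-1/2}\G(\psi_k^\circ\one_{\tilde B_k})+\op(1).
\]
Given the trial, the second term is a centered sum of independent variables bounded by $Cn^{-1/2}$.
Its variance is $\rho\Var_Q(\psi_k^\circ\one_{\tilde B_k})$. This equals
$\rho\Var_Q(\psi_k^\circ\one_{B_k})+\op(1)$, by Lemma~\ref{A2}(i) with $p=\psi_k^\circ f$ and
$p=(\psi_k^\circ)^2f$. The summands of the first term have bounded fourth moments. Pass to a
subsequence on which both variances converge. The conditional characteristic function of the second
term then converges in probability to a non-random Gaussian one. The first term obeys Lyapunov's
central limit theorem. This proves (b). \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm2}}

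Write $D_k=\sqrt n(\hat\tau_k-\aipw)$ and $\gamma_n=n^{5/2}/N^2$. Here $\mu^*=\mu_0$ and
$\varepsilon_n=\Op(n^{-1/2})$. We need two more lemmas.

\begin{lem}[Narrow bands]\label{A3}
Let $u_n\to0$. Uniformly in $1\le k\le u_nN$, with $z=k/n$,
\[
D_k=\sqrt n\,b_k+W_n(z)+\op(1),\qquad\hat V_k=v(z)+\op(1),\qquad
\sqrt n\,b_k=\gamma_n\Big\{\beta(z)+o(1)\frac{z^3}{1+z}\Big\}.
\]
Also $W_n(z_n)=\op(1)$ if $z_n\to0$ or $z_n\to\infty$.
\end{lem}

\noindent\textbf{Proof.}
Put $u=k/N$, so that $\rho u=z$. Taylor expansion of $f$ at zero gives
\[
h_k=\frac{u\{1+O(u)\}}{2d_0\omega},\qquad \rho gQ(B_k\mid x)=z\nu\{1+O(u)\},\qquad
Q(r\one_{B_k}\mid x)=\tfrac23h_k^3f'(0\mid x)+O(u^4).
\]
Hence $w_k=\bar w_z\{1+O(u)\}$, and $m_k-\mu_0=\rho gw_kQ(r\one_{B_k}\mid x)=O(u^2)$. Integrating, and
using $\sqrt n\rho u^3=\gamma_nz^3$, gives the formula for $b_k$.

It follows that $\psi_k^\circ=w_kr+O(uw_k)$, where the error does not depend on $r$. Since
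$f(h_k\mid x)-f(-h_k\mid x)=O(u)$,
\[
\Gamma_k=2\rho gw_kh_kf(0\mid x)+O(u)=1-\bar e\bar w_z+O(u),\qquad\Omega_k=O(u).
\]
On $\hat B_k$ we have $|r|\le\hat h_k+\varepsilon_n=\op(1)$ uniformly. So $(1+z)\psi_k^\circ=\op(1)$
there, and Lemma~\ref{A1}(ii) shows that the external term in \eqref{main} is $\op(n^{-1/2})$. By
equicontinuity we may replace $(w_k,m_k)$ by $(\bar w_z,\mu_0)$ in $\phi_k$.

Least squares gives $\Delta(x)=x^\top H^{-1}P_n\{(1-A)Xr\}+\op(n^{-1/2})$, with
$H=\bar eP(XX^\top)$. Since $X$ contains an intercept,
\[
P\{(1-\bar e\bar w_z)\Delta\}=P_n\{(1-A)r(1/\bar e-\Pi\bar w_z)\}+\op(n^{-1/2}).
\]
Thus the total weight on $-(1-A)r$ in \eqref{main} is $1/\bar e+\bar w_z-\Pi\bar w_z$. In the expansion
of $\aipw$ it is $1/\bar e$, and the other terms coincide. This gives the formula for $D_k$.

By Lemma~\ref{A2}(ii), the first term of $V(\hat B_k)$ is $v(z)+\op(1)$. The second is at most
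$\rho U_k(1+z)^{-2}\op(1)=\op(1)$. Lemma~\ref{lem1} now gives the formula for $\hat V_k$. Finally,
$\bar w_z-\Pi\bar w_z$ is Lipschitz in $z/(1+z)$ and vanishes at $z=0$ and $z=\infty$. So the class
defining $W_n$ is Donsker, and the last claim follows. \hfill$\Box$

\medskip
The next lemma uses a perturbation argument of the kind in \cite[Lemma 2.6]{kp}. Recall the
It\^o--Nisio expansion: a continuous centered Gaussian process on a compact interval can be written
as $\sum_j\zeta_jq_j$. Here the $q_j$ are continuous, the $\zeta_j$ are independent standard normal
variables, and the series converges uniformly almost surely.

\begin{lem}\label{A4}
Let $W=\sum_j\zeta_jq_j$ be such a process. Let $\beta$ and $v$ be continuous, and put
$D=\gamma\beta+W$. Almost surely, any two minimizers $z_1,z_2$ of $D^2+v$ satisfy
$D(z_1)q_j(z_1)=D(z_2)q_j(z_2)$ for all $j$, and hence $D(z_1)W(z_1)=D(z_2)W(z_2)$. For almost every
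$\gamma$, they also satisfy $D(z_1)\beta(z_1)=D(z_2)\beta(z_2)$ almost surely.
\end{lem}

\noindent\textbf{Proof.}
With the other variables fixed, the minimum value is a locally Lipschitz function of $\zeta_j$. It is
therefore differentiable almost everywhere. The criterion at any minimizer $z$ is a smooth upper bound
that touches this function. So at a point of differentiability the derivative equals $2D(z)q_j(z)$ for
every minimizer $z$. Apply Fubini's theorem, and then repeat the argument with $\gamma$ in place of
$\zeta_j$. \hfill$\Box$

\medskip
\noindent\emph{Localization under \textup{(D)}.}
By Lemmas~\ref{lem1} and~\ref{A2}(iii), $b_{\hat K}=\op(1)$. Since $k/(n+k)\gtrsim k/N$, condition (D)
gives $\hat K/N=\op(1)$. So there is a sequence $u_n\to0$ such that $\hat K\le u_nN$ with probability
tending to one, and Lemma~\ref{A3} applies at $\hat K$. By Theorem~\ref{thm1}(a) and Lemma~\ref{lem1},
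$\sqrt n\,b_{\hat K}=\Op(1)$. Using (D) again,
\begin{equation}\label{loc}
\gamma_n\frac{(\hat K/n)^3}{1+\hat K/n}=\Op(1).
\end{equation}

\noindent\emph{Part \textup{(a)}.}
Here $\gamma_n\to\infty$, so \eqref{loc} gives $\hat K/n=\op(1)$. By Lemma~\ref{A3},
$\hat V_{\hat K}=V_0+\op(1)$ and $M_1=V_0+\op(1)$. Thus $D_{\hat K}^2\le M_1-\hat V_{\hat K}=\op(1)$.

\medskip
\noindent\emph{Part \textup{(b)}.}
By \eqref{loc}, $\hat K/n$ is tight. By Lemma~\ref{A3}, the triple
$(\sqrt n(\aipw-\tau),D_{\lceil zn\rceil},\hat V_{\lceil zn\rceil})$ converges weakly to
$(G,D(z),v(z))$, locally uniformly in $z$. Take a subsequence along which $\hat K/n$ converges jointly
with it. The inequality $M_{\hat K}\le M_k$ passes to the limit, so the limit $\hat z$ minimizes
$D^2+v$. This gives the stated form.

The map $z\mapsto\bar w_z-\Pi\bar w_z$ is smooth in $L_2$, so $W$ has continuously differentiable
paths. Also $v'<0$. If $D(z)=0$, the right derivative of $D^2+v$ at $z$ is negative, and $z$ is not a
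minimizer. Hence $D(\hat z)\ne0$. Since $D(0)=0$, also $\hat z>0$.

Apply Lemma~\ref{A4} on $[0,l]$ for every integer $l$. For almost every $\gamma$, its two conclusions
give $D(z_1)^2=D(z_2)^2$ for any two minimizers. Then $v(z_1)=v(z_2)$, so $z_1=z_2$. Finally,
$\operatorname{Cov}\{G,W(z)\}=P\{\sigma_0^2(\bar w_z-\Pi\bar w_z)\}$, which is zero when $\sigma_0$ is
constant. In that case $G$ is independent of $W$, and hence of $D(\hat z)$. The second moment of the
limit is $V_0+\mathbb ED(\hat z)^2>V_0$.

\medskip
\noindent\emph{Part \textup{(c)}.}
We can choose a non-random $k$ with $k/n\to\infty$, $k/N\to0$ and $\sqrt n\,b_k\to0$. Under (S) this
is immediate, because $b_k=0$. Otherwise $|b_k|\lesssim(k/N)^2$, and we take
$n\ll k\ll Nn^{-1/4}$. Lemma~\ref{A3} then gives
\[
D_{\hat K}^2+\hat V_{\hat K}\le M_k=V_\infty+\op(1).
\]
It remains to show that $\hat V_{\hat K}\ge V_\infty-\op(1)$.
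\begin{itemize}
\item Under (D), this follows from localization, Lemma~\ref{A3} and $v\ge V_\infty$.
\item Suppose that $\mu_1-\mu_0$ is constant. The term $A(Y-\mu_1)/e$ is orthogonal to the rest of
$\phi_B-\tau-b(B)$. So $V(B)\ge P(\sigma_1^2/e)=V_\infty$ for every $B$, and Lemma~\ref{lem1} applies.
\item Under (S), $m_k=\mu_0$ for all $k$. By Lemma~\ref{A2}(iii), the first term of $V(\hat B_k)$ is
$V_\infty+P(\bar e\sigma_0^2w_{\hat B_k}^2)+\op(1)$ uniformly, and Lemma~\ref{lem1} applies.
\end{itemize}

\noindent\emph{Part \textup{(d)}.}
Now $b_k=\kappa_k=\Omega_k=0$ and $\psi_k=w_kr$. Since $\rho$ is bounded, Lemma~\ref{A2}(iii) and
equicontinuity, applied conditionally on the trial, let us replace $\hat B_k$ by $B_k$ in
\eqref{main}. Thus, uniformly,
\[
\hat\tau_k-\tau=(P_n-P)(\phi_k+\chi_k)-\rho(Q_N-Q)(w_kr\one_{B_k})+\op(n^{-1/2}),
\]
where $\chi_k=-(1-A)rX^\top H^{-1}P(\Gamma_kX)$. These classes are Donsker and are $L_2$-continuous in
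$(k/N,\rho)$. This gives the convergence to $Z$. Also $\hat V_k=V(B_k)+\op(1)$ uniformly. As in (b),
every subsequential limit of $\sqrt n(\hat\tau_{\hat K}-\tau)$ is $Z(\hat u)$ for some minimizer
$\hat u$.

Apply Lemma~\ref{A4} with $\gamma=0$ to the process $D=Z-Z(0)$. Any two minimizers $u_1<u_2$ have
$D(u_1)^2=D(u_2)^2$. If $D(u_1)=-D(u_2)\ne0$, then $q_j(u_1)+q_j(u_2)=0$ for all $j$. But for every
non-random pair $u_1<u_2$,
\[
\sum_j\{q_j(u_1)+q_j(u_2)\}^2=\Var\{D(u_1)+D(u_2)\}>0,
\]
because the external part of the influence function is nonzero on $B[u_2]\setminus B[u_1]$. So
$D(u_1)=D(u_2)$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem2}}

Drop the index $u$, and put
\[
\phi^*=A(Y-\mu_1)/e+\mu_1-\mu_0-\tau-(1-A)\alpha r .
\]
Since $f$ is even on the band, $\xi$ is odd and $Q\xi=0$. The definitions give
\begin{equation}\label{orth}
\bar e\alpha-g\int\xi f'\,dr=\frac{\bar e/\sigma_0^2+\rho_0gJ}{I}=1,\qquad
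P(\phi^*)^2+\frac{Q\xi^2}{\rho_0}=V_\infty+P\Big(\frac{\bar e/\sigma_0^2+\rho_0gJ}{I^2}\Big)=V^*.
\end{equation}
Pairs of scores $(S_P,S_Q)$ carry the squared norm $PS_P^2+\rho_0QS_Q^2$. By \eqref{orth}, it suffices
to show that $(\phi^*,-\xi/\rho_0)$ is a gradient of $\tau$ and lies in the closure of the tangent set.

\emph{First, we check that it is a gradient.} Take $dP_\vartheta=(1+\vartheta S_P)\,dP$ with $S_P$
bounded and centered. The control regression moves by $d_\vartheta=\vartheta\dot\mu+O(\vartheta^2)$
uniformly, where $\dot\mu=P(rS_P\mid X,A=0)$. Let $Q_\vartheta$ be differentiable in quadratic mean
with score $S_Q$, and let it satisfy the symmetry restriction. Then
$Q_\vartheta\{\xi(X,r-d_\vartheta)\}=0$. The function $\xi(X,r-d_\vartheta)$ is bounded and tends to
$\xi$ in $L_2(Q)$, so
\[
0=Q\int\xi(X,a)f(a+d_\vartheta\mid X)\,da+\vartheta Q(\xi S_Q)+o(\vartheta).
\]
Hence $Q(\xi S_Q)=-P(g\dot\mu\int\xi f')$. Also $P\{(1-A)\alpha rS_P\}=P(\bar e\alpha\dot\mu)$. By
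\eqref{orth}, these two quantities sum to $P\dot\mu$. Therefore
\[
\frac{d\tau}{d\vartheta}\Big|_{\vartheta=0}
=P\Big[\Big\{\frac{A(Y-\mu_1)}e+\mu_1-\mu_0-\tau\Big\}S_P\Big]-P\dot\mu
=P(\phi^*S_P)-Q(\xi S_Q).
\]

\emph{Second, we approximate it by scores.} Given $S_P$ as above and $\delta>0$, choose a smooth cutoff
$0\le c_\delta(r\mid x)\le1$. It equals one for $|r|\le h+\delta$ and zero for $|r|\ge h+2\delta$. Keep
$Q_X$ fixed and set
\[
f_\vartheta(r\mid x)\ \propto\ f(r\mid x)+c_\delta(r\mid x)\{f(r-d_\vartheta\mid x)-f(r\mid x)\}.
\]
For small $\vartheta$, this density is symmetric about $d_\vartheta$ within distance $h$. Its score is
$-\dot\mu(c_\delta f'/f-\int c_\delta f')$. As $\delta\to0$, $\int c_\delta f'\to f(h)-f(-h)=0$. So the
score tends to $-\dot\mu\one_Bf'/f$ in $L_2(Q)$.

Now let $S_P\to\phi^*$ in $L_2(P)$. Then $\dot\mu\to-\sigma_0^2\alpha=-1/I$ in $L_2$. Since $J$ is
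bounded, the external score tends to $\one_Bf'/(fI)=-\xi/\rho_0$. This proves the efficiency bound.

Finally, symmetry gives $f'(0\mid x)=0$, so $|f'(r\mid x)|\lesssim|r|$. Thus
$J_u\lesssim h[u]^3\lesssim u^3$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm3}}

\emph{First, fix a comparable $u$.} Put $k=\lfloor uN\rfloor$, $h=h[u]$ and $\hat h=\hat h_k$. By
Lemma~\ref{A2}(i), $\|\hat h-h\|_\infty=\Op(\delta_n)$. Since $f$ is Lipschitz and is even on $[-h,h]$,
every bounded odd function $q$ satisfies
\begin{equation}\label{odd}
\Big|\int_{-h'}^{h'}qf\Big|=\Big|\int_0^{h'}q(a)\{f(a)-f(-a)\}\,da\Big|
\lesssim\|q\|_\infty(h'-h)_+^2\qquad(h'>0).
\end{equation}
The $P$-mean of the first integrand in $\tilde\tau_u$ is
$\tau-P\{\Delta(1-\bar e\hat\alpha)\}+\op(n^{-1/2})$. By \eqref{odd} and Taylor expansion of $f$, the
$Q$-mean of the second is
\[
Q\int_{-\hat h}^{\hat h}\hat\xi(X,a)f(a+\Delta\mid X)\,da
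=P\Big(g\Delta\int\xi f'\Big)+\Op(\delta_n^2+\varepsilon_n\varepsilon_n').
\]
The first identity in \eqref{orth} also holds when $\rho_0=\infty$. It cancels the terms linear in
$\Delta$, so the difference of the two means is $\tau+\op(n^{-1/2})$.

The first integrand converges in $L_2(P)$ to $\phi^*+\tau$ and lies in a Donsker class. The function
$\xi$ is bounded and is Lipschitz in $r$ on the band. So the squared $L_2(Q)$ distance from the second
integrand to $\xi$ is $O\{(\varepsilon_n')^2+\|\hat h-h\|_\infty+\varepsilon_n\}=\op(1)$. Given the
trial, the substitution $y\mapsto y-\hat\mu(x)$ is fixed and does not increase uniform entropy.
Equicontinuity therefore gives
\[
\tilde\tau_u-\tau=P_n\phi^*-Q_N\xi+\op(n^{-1/2}).
\]
The central limit theorem and \eqref{orth} give the limit $\mathcal N(0,V_u^*)$. The same $L_2$
convergence and the uniform law of large numbers give $\tilde V_u=V_u^*+\op(1)$. The corresponding
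claims for $u=0$ follow from Lemma~\ref{lem1} and equicontinuity.

\emph{Second, we show that $\tilde u=u^\circ$ with probability tending to one.} By \eqref{max1},
replacing $Q_N$ by $Q$ changes $R_u$ by $\Op(N^{-1/2})$. Let $B[u]$ be comparable and $l\le uN$. Since
$\hat h_l\le\hat h$, inequality \eqref{odd} gives, uniformly in $l$ and $x$,
\[
Q\{(Y-\hat\mu)\one_{\hat B_l}\mid x\}=\int_{-\hat h_l}^{\hat h_l}a\,f(a+\Delta\mid x)\,da
=\Op(\varepsilon_n+\delta_n^2).
\]
Hence $R_u=\op(n^{-1/4})$.

Conversely, suppose that $Q\{r\one_{B(t)}\one(X\le x)\}=0$ for all $x$ and all rational $t<t[u]$. Then
$\int_0^{t/\omega}a\{f(a\mid X)-f(-a\mid X)\}\,da=0$ almost surely for all such $t$. By continuity and
differentiation in $t$, $B[u]$ is comparable. So if $B[u]$ is not comparable, there are $u'<u$ and $x$
with $Q\{r\one_{B[u']}\one(X\le x)\}\ne0$. By Lemma~\ref{A2}(iii), the term of $R_u$ with index
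$\lfloor u'N\rfloor$ converges to this number. Hence $R_u>n^{-1/4}$ with probability tending to one.

The grid is finite, so the claim about $\tilde u$ follows. The comparison with $V_0$ follows from
$I_u=\bar e/\sigma_0^2+\rho_0gJ_u$. \hfill$\Box$

\subsection{Verification of the Sufficient Conditions}\label{verify}

\emph{Least squares scores.}
Let $\theta^*$ be the limit of $\hat\theta$, and put
$\ell_{\theta,a}=(1-A)|Y-X^\top\theta||X^\top a|$. With $\hat H=P_n\{(1-A)XX^\top\}$, we have
$\hat\omega(x)=P_n\ell_{\hat\theta,\hat H^{-1}x}$ and $\omega(x)=P\ell_{\theta^*,H^{-1}x}$.
Assumption~\ref{a1} and H\"older's inequality bound $P(|r|\mid X,A=0)$ away from zero. So
$\omega(x)\gtrsim P|X^\top H^{-1}x|\gtrsim|x|\ge1$.

On bounded parameter sets, $\ell_{\theta,a}$ is Lipschitz in $(\theta,a)$ with a square-integrable
constant. The class is therefore Donsker and, uniformly in $x$,
\[
\hat\omega(x)-\omega(x)=(P_n-P)\ell_{\theta^*,H^{-1}x}
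+P(\ell_{\hat\theta,\hat H^{-1}x}-\ell_{\theta^*,H^{-1}x})+\op(n^{-1/2}).
\]
Both $\hat\theta$ and $\hat H^{-1}$ are asymptotically linear, so $\varepsilon_n=\Op(n^{-1/2})$. Under
the two conditions stated after Theorem~\ref{thm1}, $P\ell_{\theta,a}$ is differentiable at
$(\theta^*,H^{-1}x)$ for almost every $x$. It is also Lipschitz. By dominated convergence, the
linearization error is $\op(n^{-1/2})$ in $L_1(P_X)$. The resulting influence functions are bounded by
$C(1+|Y|)$, as Theorem~\ref{thm1}(b) requires.

\medskip
\noindent\emph{Finitely many covariate values.}
In each cell, let $\hat w_k$ be the number of trial participants divided by the number of randomized
and borrowed controls. Let $\hat m_k$ be the mean outcome of those controls. Estimate $e$ and $\mu_1$ by
cell averages. By Lemma~\ref{A1}(i) and the central limit theorem, each count and outcome total differs
from its population version for $\hat B_k$ by $\Op\{(n+k)/\sqrt n\}$, uniformly in $k$. By
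\eqref{overlap}, the pooled control counts are of order $n+k$. So all four errors in
Assumption~\ref{a3} are $\Op(n^{-1/2})$. Uniformly bounded functions on a finite set have a finite
uniform entropy integral.

\medskip
\noindent\emph{One-sided drift.}
The quantity $Q(r\one_{B_k}\mid x)=\int_0^{h_k}a\{f(a\mid x)-f(-a\mid x)\}\,da$ is nonnegative and
nondecreasing in $h_k$. On a set of positive probability, $f'(0\mid x)$ is bounded away from zero.
There the integral is at least a constant times $\min(h_k,1)^3\gtrsim(k/N)^3$. Since
$w_k\gtrsim n/(n+k)$ and $b_k=-\rho Q(w_kr\one_{B_k})$, condition (D) follows.

\end{document}
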